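\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Esgd}{\mathbf{E}_{\textsc{sgd}}}
\newcommand{\Remp}{R_{\mathrm{emp}}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\BigO}{\mathcal{O}}

\title{A Hold-Out Proof Of The Generalization Guarantee\\
For Universal Graph Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph encoder is useful only if it performs well on graphs outside its
training set. Verma and Zhang gave such a guarantee for the single layer
Universal Graph Encoder trained by stochastic gradient descent (SGD). Their
proof tracks two coupled runs of SGD and then invokes the theory of uniform
stability. In this paper, we give a self-contained proof that looks at one run
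only. The graphs that SGD visits are evaluated at the initial weights, and all
other graphs at the final weights. No graph is then evaluated by a model that
has seen it, so Hoeffding's lemma applies directly. The proof needs no
smoothness constants. It replaces the coefficient
$PN^{T+1}(\lambda_G^{\max})^{2T}$ by $PN^2T^2(\lambda_G^{\max})^2$ and removes
that coefficient from the $1/\sqrt m$ term.
\end{abstract}

\section{Introduction}

Sharing one graph neural network (GNN) among many datasets calls for a bound on
the gap between its training and test errors. Verma and Zhang~\cite{dugnn}
introduced the deep universal graph embedding model (\textsc{DUGnn}) for this
kind of sharing and supported it with three theorems. The first two, on random
features and on expressive power, are brief applications of earlier results.
The third is their main theoretical result. It states that a single layer
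encoder $A_S$, trained for $T$ steps of SGD on $m$ graphs with Lipschitz and
smooth loss and activation, satisfies with probability at least $1-\delta$
\begin{equation}\label{eq:source}
\Esgd\big[R(A_S)-\Remp(A_S)\big]\le
\BigO\big(PN^{T+1}\lambda^{2T}\big)
\Bigg(\frac1m+\sqrt{\frac{\log\frac1\delta}{2m}}\Bigg)
+C\sqrt{\frac{\log\frac1\delta}{2m}} .
\end{equation}
Here $N$ bounds the graph size, $P$ counts the feature moments,
$\lambda=\lambda_G^{\max}$ is the largest absolute eigenvalue of the graph
filter, and $C$ bounds the loss.

The original proof compares runs of SGD on two training sets that differ in one
graph. It bounds the difference of gradients in two cases, solves a recursion
for the distance between the runs, and deduces uniform stability. A further
theorem~\cite{be,kdd} turns stability into~\eqref{eq:source}. That theorem in
turn needs a sample exchange argument, a bounded differences estimate and
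McDiarmid's inequality.

We use two observations instead: 1) in $T$ steps SGD \emph{reads} at most $T$
graphs, and 2) in $T$ steps it \emph{moves} the loss by at most an explicit
amount $\Delta$. Resetting the weights to their initial value on the visited
graphs therefore changes the gap by at most $2T\Delta/m$. What remains is a sum
of two hold-out errors.

\medskip
\noindent\textbf{Our contributions are the following:}
\begin{itemize}
\item We prove~\eqref{eq:source} without a second training set, a stability
recursion or McDiarmid's inequality. The only lemma is Hoeffding's, and its
short proof is included.
\item The same argument gives an explicit bound, quadratic in $N$, $T$ and
$\lambda$, under weaker assumptions.
\end{itemize}

\section{Related Work}

\textbf{Stability of SGD and GNNs}: The proof in~\cite{dugnn} adapts the node
classification analysis of~\cite{kdd}, which combines the theorem of Bousquet
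and Elisseeff~\cite{be} with the recursion of Hardt, Recht and
Singer~\cite{hrs}. The extension to deep networks in~\cite{yang} follows the
same route and is also exponential in $T$. Sharper passages from stability to
generalization are now available~\cite{fv,bkz,nn}, with more involved proofs.
Bounds through Rademacher complexity and other capacity measures are surveyed
in~\cite{survey}. Both of our starting observations occur in~\cite{hrs}, where
they serve to prove stability: gradient steps on a Lipschitz loss are bounded,
and SGD is unlikely to meet a given sample early.

\medskip
\noindent\textbf{Hold-Out and Compression Bounds}: Testing a model on the
training samples that it does not depend on is the idea behind the compression
bounds of Littlestone and Warmuth~\cite{lw}. Averaging hold-out estimates by
convexity is familiar from cross validation~\cite{bkl}. The closest
probabilistic argument we know is Cornec's conditional Hoeffding bound for the
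left-out error of subagging~\cite{cornec}; see also~\cite{eep} for the
stability of subsampling methods. We claim none of these tools as new. Our step
is to score the visited samples at the initial weights. This turns the full
training error into a hold-out error, at a cost small enough
for~\eqref{eq:source}.

\section{Universal Graph Encoder and Its Generalization Guarantee}
\label{sec:model}

\textbf{Basic Setup and Notations}: We work in the setting of the proof of
Theorem~3 in~\cite{dugnn}, which takes its conventions from~\cite{kdd}. A
sample $z=(G,\mathbf X,y)$ consists of a graph with at most $N$ nodes, node
features $\mathbf x_j\in\mathbb R^d$ and a label. Let $e_{nj}$ be the entries
of the graph filter $g(\mathbf L)$, and let $\Na(n)=\{j:e_{nj}\neq0\}$. The
number $\lambda=\lambda_G^{\max}$ bounds the operator norm of $g(\mathbf L)$ on
all graphs. For a symmetric filter this norm is the largest absolute
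eigenvalue. As in~\cite{dugnn}, features are normalized on each neighborhood:
\begin{equation}\label{eq:norm}
\sum_{j\in\Na(n)}\|\mathbf x_j\|^2\le1\qquad\text{for every node }n .
\end{equation}
Vector norms are Euclidean, and $\mathbf x_j^p$ is the entrywise $p$-th power.

\subsection{Encoder and Training}

The single layer encoder with sum pooling has weights
$\theta=(\theta^{(1)},\dots,\theta^{(P)})\in(\mathbb R^d)^P$ and output
\[
f(G,\mathbf X,\theta)=\sum_{n}\sum_{p=1}^P
\sigma\big(\langle\mathbf a_{n,p},\theta^{(p)}\rangle\big),
\qquad
\mathbf a_{n,p}=\sum_{j\in\Na(n)}e_{nj}\,\mathbf x_j^p .
\]
The activation $\sigma$ and the loss $\ell(\cdot,y)$ are differentiable, with
Lipschitz constants $\alpha_\sigma$ and $\alpha_\ell$, and $0\le\ell\le C$ for
some $C>0$. For an i.i.d.\ training set $S=(z_1,\dots,z_m)$, put
\[
h(\theta,z)=\ell\big(f(G,\mathbf X,\theta),y\big),\qquad
R(\theta)=\E_z[h(\theta,z)],\qquad
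\Remp(\theta)=\frac1m\sum_{i=1}^m h(\theta,z_i).
\]
Starting from a fixed $\theta_0$, SGD with learning rate $\eta>0$ computes
\[
\theta_t=\theta_{t-1}-\eta\nabla_\theta h(\theta_{t-1},z_{i_t}),
\qquad t=1,\dots,T,
\]
and returns $A_S=\theta_T$. The sequence $(i_1,\dots,i_T)$ is independent of
$S$ and otherwise arbitrary, so both sampling with replacement and random
shuffling are covered. We write $\Esgd$ for the average over this sequence.

\subsection{Generalization Guarantee}

\begin{theorem}[Hold-Out Generalization Guarantee]\label{thm:main}
For all $m,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$
over $S$,
\begin{equation}\label{eq:main}
\Esgd\big[R(A_S)-\Remp(A_S)\big]\le
\frac{2\eta\,\alpha_\ell^2\alpha_\sigma^2\,PN^2T^2\lambda^2}{m}
+C\sqrt{\frac{\log\frac1\delta}{2m}} .
\end{equation}
In particular, for every $c>0$, the guarantee~\eqref{eq:source} holds
throughout the range $N\lambda^2\ge c$, and the constant hidden in
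$\BigO(\cdot)$ can be taken to be
$K=2\eta\,\alpha_\ell^2\alpha_\sigma^2\,T^2c^{1-T}$.
\end{theorem}

\noindent\textbf{Remarks}: The complete proof is in the appendix. Its first
part bounds how far the loss moves during training, and its second part is the
hold-out argument.

The parameter $c$ only makes the meaning of $\BigO(\cdot)$ explicit. The last
step of the proof in~\cite{dugnn} replaces
\begin{equation}\label{eq:geom}
\sum_{t=1}^T\big(1+\eta\nu_\ell\nu_\sigma N\lambda^2\big)^{t-1}
\end{equation}
by $\BigO\big((N\lambda^2)^{T-1}\big)$, where $\nu_\ell,\nu_\sigma$ are
smoothness constants. For $T\ge2$ that step also takes $N\lambda^2$ to be
bounded away from zero, and Section~\ref{sec:discussion} shows that this is
unavoidable. The bound~\eqref{eq:main} itself holds for every $\lambda$.

For each $c>1$, the constant $K$ is bounded uniformly in $T$. The filter
$\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}+\mathbf I$ used in \textsc{DUGnn},
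with $\mathbf A$ the adjacency matrix and $\mathbf D$ the degree matrix, has
$\lambda=2$. There we may take $c=4$, and $T^2\le4^{T-1}$ gives
$K\le2\eta\alpha_\ell^2\alpha_\sigma^2$.

\section{Ablation Studies and Discussion}\label{sec:discussion}

We now vary the proof and its assumptions one piece at a time. Nothing in this
section is needed for Theorem~\ref{thm:main}. Below,
$\Delta=\eta T\alpha_\ell^2\alpha_\sigma^2PN^2\lambda^2$ is the bound on the
movement of the loss proved in~\eqref{eq:drift}.

\medskip
\noindent\textbf{Why not simply discard the visited graphs?}

Each visited graph contributes at most $C/m$ to the gap, so discarding them
gives~\eqref{eq:main} with first term $CT/m$. Deducing~\eqref{eq:source} from
this would put $C$ into the hidden constant, where~\cite{dugnn} does not have
it. Resetting the weights avoids that loss.

\medskip
\noindent\textbf{Is the encoder still seen to be uniformly stable?}

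Yes. Suppose that each $i_t$ is uniformly distributed. Replacing $z_i$ affects
the output only if $i$ is visited, which has probability at most $T/m$. In that
case the two final losses at any $z$ both lie within $\Delta$ of
$h(\theta_0,z)$. So the expected loss changes by at most $2T\Delta/m$. This
variant of the burn-in argument of~\cite{hrs} already removes the recursion.
To reach~\eqref{eq:source} from it, one would still need the whole theorem
of~\cite{be}, which our proof avoids as well.

\medskip
\noindent\textbf{Can the constant in~\eqref{eq:source} stay bounded as
$N\lambda^2\to0$?}

Not for $T\ge2$. Take $m=N=P=d=1$, feature $1$, filter $g\equiv\lambda$, a
uniform label $y\in\{\pm1\}$, and
\[
\sigma(u)=u,\qquad \ell(u,y)=1-y\tanh u,\qquad \theta_0=0,\qquad \eta=1 .
\]
Then $R\equiv1$, and $u_t=y_1\lambda\theta_t$ satisfies $u_0=0$ and
$u_{t+1}=u_t+\lambda^2/\cosh^2u_t$. The gap is therefore always
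$\tanh u_T\ge\tanh(\lambda^2)$. If~\eqref{eq:source} holds with hidden constant
$K$, letting $\delta\to1$ gives $K\ge c^{-T}\tanh c$ for $c=\lambda^2$. So the
order $c^{1-T}$ in Theorem~\ref{thm:main} cannot be improved as $c\to0$.

\medskip
\noindent\textbf{Is anything lost by ignoring smoothness?}

Nothing in the guarantee~\eqref{eq:source}. The intermediate
factor~\eqref{eq:geom}, however, is only of order $T$ when
$\eta\nu_\ell\nu_\sigma N\lambda^2\le1/T$, whereas~\eqref{eq:main} has $T^2$.
We do not claim to improve that intermediate estimate for such small learning
rates.

\medskip
\noindent\textbf{What if $C$ bounds only the losses of trained models?}

Keep the SGD updates as they are, and replace $h$ by $\min\{h,C\}$ in the risks
and in Part~II of the proof. This preserves~\eqref{eq:drift} and changes
neither risk of $A_S$, so the theorem still holds.

\medskip
\noindent\textbf{Does the proof allow several datasets and pretraining?}

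Let the $z_i$ be independent with possibly different laws, and let
$R_i(\theta)=\E[h(\theta,z_i)]$. Using $R_i$ in the definition of $\xi_i$ in
Part~II proves~\eqref{eq:main} for the pooled risk $R=\frac1m\sum_iR_i$. The
initial weights may also be random or pretrained, provided that they and the
index sequence are jointly independent of $S$. One then includes $\theta_0$ in
the average $\Esgd$.

\section{Conclusions}

The generalization guarantee of \textsc{DUGnn} follows from one gradient bound
and a hold-out argument on a single run of SGD. The argument also shows that
graph size, filter norm and training time need enter only quadratically, and
only in the $1/m$ term.

\appendix
\section{Proof of Theorem~\ref{thm:main}}

We use one classical fact.

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:hoeffding}
If $\xi$ has mean zero and takes values in an interval of length $C$, then
$\E[e^{s\xi}]\le e^{s^2C^2/8}$ for all $s\ge0$.
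\end{lemma}

\noindent\textbf{Proof}: The function $\psi(s)=\log\E[e^{s\xi}]$ has
$\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi$ under the
law reweighted in proportion to $e^{s\xi}$. This is at most $C^2/4$, because
$\xi$ lies within $C/2$ of the midpoint of the interval. Integrate twice.
\hfill$\square$

\medskip
\noindent\textbf{Proof Part I (Movement of the Loss)}: By~\eqref{eq:norm}, the
entries of $\mathbf x_j$ lie in $[-1,1]$ for $j\in\Na(n)$, so
$\|\mathbf x_j^p\|\le\|\mathbf x_j\|$. Each row of $g(\mathbf L)$ has norm at
most $\lambda$, so Cauchy--Schwarz gives
$\|\mathbf a_{n,p}\|\le\sum_{j\in\Na(n)}|e_{nj}|\,\|\mathbf x_j\|\le\lambda$.
By the chain rule,
\[
\big\|\nabla_{\theta^{(p)}}h\big\|
=\Big\|\ell'(f,y)\sum_n
\sigma'\big(\langle\mathbf a_{n,p},\theta^{(p)}\rangle\big)\,
\mathbf a_{n,p}\Big\|
\le\alpha_\ell\alpha_\sigma N\lambda .
\]
Hence $\|\nabla_\theta h\|\le B:=\sqrt P\,\alpha_\ell\alpha_\sigma N\lambda$
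everywhere. Each SGD step has length at most $\eta B$, and $h(\cdot,z)$ is
$B$-Lipschitz. For every run and every $z$, therefore,
\begin{equation}\label{eq:drift}
|h(\theta_T,z)-h(\theta_0,z)|\le\Delta:=\eta TB^2 .
\end{equation}

\medskip
\noindent\textbf{Proof Part II (Two Hold-Out Sums)}: Fix the index sequence and
let $J=\{i_1,\dots,i_T\}$ be the set of visited indices. Define
\[
\xi_i(\theta)=R(\theta)-h(\theta,z_i),\qquad
W=\sum_{i\in J}\xi_i(\theta_0)+\sum_{i\notin J}\xi_i(\theta_T).
\]
By~\eqref{eq:drift}, $\xi_i(\theta_T)\le\xi_i(\theta_0)+2\Delta$. Since
$|J|\le T$,
\begin{equation}\label{eq:reset}
m\big(R(\theta_T)-\Remp(\theta_T)\big)=\sum_{i=1}^m\xi_i(\theta_T)
\le W+2T\Delta .
\end{equation}

For any fixed $\theta$, the variables $\xi_i(\theta)$ are independent, have
mean zero and lie in an interval of length $C$. Conditioning on
$(z_i)_{i\in J}$ fixes $\theta_T$ and the first sum in $W$, and does not change
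the law of the other samples. Apply Lemma~\ref{lem:hoeffding} to each term of
the second sum under this conditioning, and then to each term of the first sum.
For $s>0$ we get
\[
\E_S\big[e^{sW}\big]\le
e^{(m-|J|)s^2C^2/8}\;\E_S\Big[e^{s\sum_{i\in J}\xi_i(\theta_0)}\Big]
\le e^{ms^2C^2/8}.
\]
This holds for every index sequence, and that sequence is independent of $S$.
For $r>0$, the inequalities of Markov and Jensen with $s=4r/C^2$ now give
\[
\Pr_S\big(\Esgd[W]>mr\big)
\le e^{-smr}\,\E_S\big[e^{s\Esgd[W]}\big]
\le e^{-smr}\,\Esgd\E_S\big[e^{sW}\big]
\le e^{-2mr^2/C^2}.
\]
The right side equals $\delta$ for $r=C\sqrt{\log(1/\delta)/(2m)}$.
Averaging~\eqref{eq:reset} over the index sequence, we conclude that with
probability at least $1-\delta$ the expected gap is at most $2T\Delta/m+r$.
This is~\eqref{eq:main}.

Finally, if $N\lambda^2\ge c$, then
\[
N^2\lambda^2=(N\lambda^2)^{1-T}N^{T+1}\lambda^{2T}
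\le c^{1-T}N^{T+1}\lambda^{2T}.
\]
So the first term of~\eqref{eq:main} is at most $KPN^{T+1}\lambda^{2T}/m$,
and~\eqref{eq:source} follows. \hfill$\square$

\end{document}
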